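# Sharp Learning Rates and Convergence Speed for the Integral-Separated PI Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPI-Optimizer of Wang et al. is a momentum method that discards a coordinate of the momentum whenever its sign disagrees with the gradient. On a $\mu$-strongly convex, $L$-smooth loss, their convergence theorem requires a learning rate $r<2\mu/L^2$ and a momentum $\alpha<\mu^2/(4L^2)$. In this paper we ask how large the two parameters can be, and how fast the method then converges. For exact gradients, or gradients with a small relative noise $\sigma$, we prove linear convergence for every $\alpha\in[0,1]$ and every $r\le0.74/L$. We find the exact threshold on $rL$ for $\alpha\in[0,0.8]\cup[0.86,0.99]$, and locate it within 4% for all other $\alpha$. The worst-case number of iterations per digit of accuracy has order $(1-\alpha+\sqrt{rL}+\sigma^2)/(r\mu)$, with matching upper and lower bounds. We also show that SPI is faster than classical momentum by a factor of order $\sqrt{L/\mu}$ on separable losses, and slower by the same order on coupled quadratics.

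## 1. Introduction

The momentum method (MOM) [1] accumulates past gradients, and the accumulated term can carry the weights far beyond the minimizer. Wang, Ji, Wang, Wang and Fang [2] regard this term as the integral part of a PI controller. Their SPI-Optimizer (SPI) switches it off in each coordinate where it opposes the current gradient.

The main theorem of [2] makes two assertions. The first is that SPI converges for suitable parameters. With $\kappa=L/\mu$, the admissible parameters satisfy $rL<2/\kappa$ and $\alpha<1/(4\kappa^2)$, so the theorem concerns a tiny perturbation of gradient descent. The second assertion is that SPI converges faster than MOM. It is supported by comparing two upper bounds, which does not order the actual rates.

The proof in [2] applies to any rule for dropping momentum coordinates. We use the sign rule itself. It cuts the history of each coordinate into runs of constant sign, and this reduces convergence in any dimension to an inequality for a single run. Our contributions are as follows.

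- SPI converges linearly for all $\alpha\in[0,1]$, including the undamped case $\alpha=1$, at learning rates of order $1/L$ (Theorem 1). Our bound on the learning rate is exact for most $\alpha$ and within 4% for the rest (Theorem 2).
- Our rate has the correct order jointly in $r,\alpha,\mu,L$ and $\sigma$ (Theorem 3).
- Under the much larger noise permitted in [2], we enlarge their parameter region and raise the admissible momentum from order $\kappa^{-2}$ to the optimal order $\kappa^{-1}$ (Theorem 4).
- Neither SPI nor MOM dominates the other (Theorem 3 and Corollary 5).

## 2. Related Work

The global behavior of MOM is well understood. Ghadimi et al. [3] gave a convergence region, and Lessard et al. [4] found a limit cycle for Polyak's tuning. Goujaud et al. [5] used symmetric cycles to prove that no tuning accelerates on smooth strongly convex losses, and Fotopoulos et al. [6] extended this to one dimension. Pasechnyuk-Vilensky and Takáč [7] developed a rate theory for general tunings. Hernanz [8] showed that the best worst-case rate is $1-(8+o(1))/\kappa$. These results use the linearity of the momentum recursion, which SPI lacks.

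Resetting momentum by a gradient test is the adaptive restart of O'Donoghue and Candès [9]. For Nesterov's method, Bao et al. [10] proved linear convergence under this test. Moursi et al. [11] analyzed it on one-dimensional and separable losses and experimented with coordinate-wise restarts. Le and Teel [12] reset the whole heavy-ball momentum and certify rates by numerically solving matrix inequalities. Cautious optimizers [13] use a coordinate-wise sign test, but they mask the update and keep the stored momentum. A related gate is shown in [14] to be biased under skewed noise, and the same effect drives Theorem 4(b). For SPI itself, we know of no guarantee beyond [2].

Several of our tools are borrowed. The inequality between consecutive iterates is the one behind the off-by-one constraint of [4]. Building cycles by symmetry and interpolation [15] follows [5]. The extra coordinate that lets a cycle start from rest is a device of [7], also used in [8]. Step 2 of our convergence proof is modeled on Nash's inequality.

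## 3. Convergence of SPI-Optimizer

We first fix the setting and explain where the threshold comes from. The theorems follow in Section 3.2 and their scope in Section 3.3. All proofs are in the supplementary material.

### 3.1 Pre-analysis of the Separation Rule

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on any $\mathbb R^d$. Write $\theta_*$ for the minimizer, $f_*$ for the minimum, and $h=rL$. Starting from $\theta_0$ and $v_0=0$, SPI iterates

$$v_{k+1}=\alpha\Lambda_kv_k+rg_k,\qquad \theta_{k+1}=\theta_k-v_{k+1},\qquad \Lambda_k=\operatorname{diag}\big(\mathbb 1\{g_k^{(i)}v_k^{(i)}>0\}\big).\tag{1}$$

MOM is the case $\Lambda_k\equiv I$. With $\mathbb E_k$ the expectation given the past, the gradients have *relative noise* $\sigma$ if

$$\mathbb E_kg_k=\nabla f(\theta_k),\qquad \mathbb E_k\|g_k-\nabla f(\theta_k)\|^2\le\sigma^2\|\nabla f(\theta_k)\|^2.\tag{2}$$

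The rule (1) guarantees that

$$\operatorname{sgn}v_{k+1}^{(i)}=\operatorname{sgn}g_k^{(i)},\qquad |v_{k+1}^{(i)}|\ge r|g_k^{(i)}|.\tag{3}$$

Coordinate $i$ is *reset* at time $k$ if $g_k^{(i)}v_k^{(i)}\le0$. A *run* starts at a reset and ends just before the next one.

A reset is detected only after a step has been taken, so a large learning rate can sustain an oscillation. Runs of length one, two and three will be shown to do so when $1/h$ is less than $1/2$, $\alpha$ and $q_3(\alpha)$ respectively, each in the range where that value is the largest of the three. Here

$$q_3(\alpha)=\frac{2\alpha^2+\alpha-1+2\sqrt{\alpha^4+\alpha^3-2\alpha+1}}{3}.$$

Accordingly, we define

$$H(\alpha)=\frac1{\max\{1/2,\ \alpha,\ q_3(\alpha)\}},\qquad
H_0(\alpha)=\begin{cases}H(\alpha),&\alpha\in[0,0.8]\cup[0.86,0.99],\\ 0.96\,H(\alpha),&\alpha\in(0.8,0.86),\\ 20/27,&\alpha\in(0.99,1].\end{cases}$$

For $\alpha\le0.8$ we have $H(\alpha)=\min\{2,1/\alpha\}$. For every $\alpha$ we have $H_0\ge0.96H$ and $H_0\ge20/27>0.74$.

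### 3.2 Learning-Rate Threshold and Convergence Speed

Throughout, $c$, $C$ and $\kappa_0$ are positive absolute constants, and

$$T=\frac{1-\alpha+\sqrt{rL}+\sigma^2}{r\mu}.$$

**Theorem 1 (convergence).** Let $f\in\mathcal F_{\mu,L}$, $\alpha\in[0,1]$ and $\delta\in(0,1)$. Suppose that $0<rL\le(1-\delta)H_0(\alpha)$ and that (2) holds with $\sigma\le c\delta$. Then for all $n\ge0$,

$$\mathbb Ef(\theta_n)-f_*\le\frac C\delta\,e^{-c\delta n/T}\,\big(f(\theta_0)-f_*\big).$$

**Theorem 2 (sharpness of the learning rate).** Fix $\alpha\in[0,1]$ and $rL>H(\alpha)$. For all sufficiently large $\kappa$, there are $f\in\mathcal F_{\mu,L}$ in dimension at most four and a point $\theta_0$ from which SPI with exact gradients does not converge.

**Theorem 3 (sharpness of the speed).** Let $\kappa\ge\kappa_0$, $\alpha\in[0,1]$, $0<rL\le2$ and $\sigma\in[0,1]$. There are a quadratic $f\in\mathcal F_{\mu,L}$ in dimension at most two, a point $\theta_0\ne\theta_*$, and gradients satisfying (2), such that for all $n\ge0$,

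$$\mathbb Ef(\theta_n)-f_*\ge c\,e^{-Cn/T}\,\big(f(\theta_0)-f_*\big).$$

### 3.3 Discussion

For $\alpha\le1/2$, SPI keeps the full range $r<2/L$ of gradient descent. At the common value $\alpha=0.9$, the exact threshold is $rL=0.9836\ldots$.

The formula for $T$ says that, in the worst case, momentum survives for about $\min\{(1-\alpha)^{-1},(rL)^{-1/2},\sigma^{-2}\}$ steps. The three limits come from damping, from resets caused by stiff directions, and from resets caused by noise.

The threshold concerns guarantees valid for all condition numbers. We do not determine it exactly for $\alpha\in(0.8,0.86)\cup(0.99,1]$, and we do not treat the boundary $rL=H(\alpha)$. The absolute constants are not optimized. As in [2], the noise vanishes at the minimizer.

## 4. Comparisons

### 4.1 Comparison with the Earlier Guarantee

Wang et al. assume unbiased gradients with $\|g_k\|\le L\|\theta_k-\theta_*\|$. They prove mean-square convergence when

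$$4\alpha^2+(4+4r+rL^2)\alpha+r^2L^2-2r\mu<0.\tag{4}$$

Their assumption allows $\sigma$ of order $\kappa$. Averaging $b$ independent samples gives $\sigma^2\le\kappa^2/b$, so Theorem 1 applies to large batches. Without averaging, we have the following.

**Theorem 4 (large noise).** Consider unbiased gradients with $\mathbb E_k\|g_k\|^2\le L^2\|\theta_k-\theta_*\|^2$, and let $0\le\alpha<1$.

(a) If $\dfrac\alpha{1-\alpha}<\dfrac1\kappa-\dfrac h2$, then $\mathbb E\|\theta_n-\theta_*\|^2\to0$ geometrically for every $f\in\mathcal F_{\mu,L}$.

(b) If $\alpha>8/\kappa$ and $0<h<(\alpha-8/\kappa)(1-\alpha)^3/64$, then SPI diverges almost surely on a one-dimensional quadratic, with gradients that satisfy the assumptions of [2].

The region in (a) contains (4). Indeed, with $x=1/\kappa-h/2$, condition (4) gives $x>0$ and $\alpha<hx/2\le x(1-x)<x/(1+x)$. Condition (4) forces $\alpha<1/(4\kappa^2)$, whereas (a) reaches every $\alpha<1/(\kappa+1)$. Part (b) shows that this order is optimal, and that Theorem 1 needs some bound on $\sigma$.

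### 4.2 Comparison with MOM

**Range of learning rates.** Let $K\ge3$ and $\zeta=\cos(2\pi/K)$. By [5, Theorem 3.5], if $\alpha<1$, $h<2(1+\alpha)$ and $h(\alpha-\zeta)>(1-\zeta)(1+\alpha^2-2\alpha\zeta)$, then MOM has a cycle on some $f\in\mathcal F_{\mu,L}$ for all large $\kappa$. Taking $K=10$ and $K=31$ gives the following comparison.

| $\alpha$ | MOM can cycle at | SPI always converges for |
|---|---|---|
| 0.9 | $rL=0.75$ | $rL\le0.983$ |
| 0.99 | $rL=0.08$ | $rL\le0.769$ |

This supports the robustness to large learning rates observed in [2].

**Coupled quadratics.** Tuned MOM needs $O(\sqrt\kappa)$ iterations per digit on every quadratic [1]. By Theorems 2 and 3, every tuning of SPI either diverges or needs $\Omega(\kappa)$ iterations per digit on some quadratic in at most two variables. So SPI is not faster than MOM in general.

**Separable losses.** Here the order is reversed.

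**Corollary 5.** Let $f(\theta)=\sum_if_i(\theta^{(i)})$ belong to $\mathcal F_{\mu,L}$. With exact gradients, $\alpha=1$ and $r=1/(2L)$,

$$f(\theta_n)-f_*\le Ce^{-cn/\sqrt\kappa}\big(f(\theta_0)-f_*\big).$$

This tuning does not use $\mu$. In contrast, every tuning of MOM either cycles or has rate $1-O(1/\kappa)$ on some one-dimensional loss [6, Corollary 4.2].

## 5. Conclusion

Analyzing SPI one run at a time shows that it converges for every momentum in $[0,1]$ at learning rates of order $1/L$. The threshold is exact outside two short intervals of $\alpha$, and the rate is tight up to constants. The sign rule accelerates convergence when the coordinates are independent. When they are coupled, a stiff direction can keep triggering resets and erase the momentum that a flat direction needs.

---

# Supplementary Material

We write $x_+=\max\{x,0\}$, and $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

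The number $q_3$ is the only positive root of

$$\psi(q)=4q(q-\alpha^2)-(q+\alpha-1)^2.$$

The following evaluations locate it.

- For $\alpha\le1/2$ we have $\psi(1/2)>0$. On $[0.5,0.8]$ we have $\psi(\alpha)=4\alpha-4\alpha^3-1>0$. Hence $H=\min\{2,1/\alpha\}$ on $[0,0.8]$.
- Since $\psi(1)=4-5\alpha^2$, we have $q_3\le1$ exactly when $\alpha\le2/\sqrt5=0.894\ldots$.
- For $\alpha\ge0.99$ we have $\psi(1.3)<0$, so $q_3>1.3$.

For $\alpha>0.8$, put $\tau=\frac12-\frac{1-\alpha}{2q_3}$. Since $\psi(\alpha^2)\le0$, we have $q_3\ge\alpha^2>0.64$. It follows that

$$\tfrac13<\tau\le\tfrac12,\qquad 1-\alpha=q_3(1-2\tau),\qquad \alpha^2=q_3(1-\tau^2),\qquad \tfrac98\alpha^2\le q_3\le\tfrac43.\tag{5}$$

These facts also give the bounds on $H_0$ stated in Section 3.1.

## A. Low-Dimensional Examples

### A.1 Persistent oscillation: proof of Theorem 2

Replacing $f$ by $rf$, assume $r=1$ and $L=h$. If $h>2$, take $f=L\theta^2/2$. Then every step is a reset and $\theta_{k+1}=(1-h)\theta_k$ diverges. So assume $h\le2$. Then $\bar q=1/H(\alpha)>1/2$, which forces $\alpha>1/2$.

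By [15, Theorem 4], finitely many triples $(X_i,G_i,f_i)$ are the points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if and only if, for all $i,j$,

$$Q_{ij}:=f_j-f_i-\langle G_i,X_j-X_i\rangle-\frac\mu2\|X_j-X_i\|^2-\frac{\|G_j-G_i-\mu(X_j-X_i)\|^2}{2(L-\mu)}\ge0.$$

The same holds for countable families, by applying the Arzelà–Ascoli theorem to the gradients of the finite interpolants.

**The cycle.** If $\bar q=\alpha$, let $m=2$ and $(a_0,a_1)=(1,\epsilon)$. Otherwise $\bar q=q_3$ and $\alpha>0.8$, and we let $m=3$ and $(a_0,a_1,a_2)=(1,\tau,\epsilon)$.

Set $v_1=a_0$ and $v_{k+1}=\alpha v_k+a_k$ for $1\le k<m$. Extend both sequences to $\mathbb Z$ by $a_{k+m}=-a_k$ and $v_{k+m}=-v_k$. For $\epsilon>0$ they obey the momentum rule in (1). Put $x_0=\frac12\sum_{k=1}^mv_k$ and $x_{k+1}=x_k-v_{k+1}$, so that $x_{k+m}=-x_k$.

Let $G_k=(a_k,\dots,a_{k+m-1})$, define $X_k$ and $V_k$ in the same way, and take $f_k=0$. The shift $k\mapsto k+1$ acts on these vectors by one orthogonal map. Hence, for $\mu=0$ and $q=1/L$,

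$$Q_{ij}=\Gamma(0)-\Gamma(j-i),\qquad \Gamma(j)=\langle G_0,X_j-qG_j\rangle=-\Gamma(j+m).$$

First evaluate this at $\epsilon=0$ and $q=\bar q$. For $m=2$, we get $\Gamma(0)=-\Gamma(1)=(1-\alpha)/2$. For $m=3$, put $w=\alpha(\alpha+\tau)$. Using (5),

$$\begin{aligned}
Q_{0,-1}&=w-\tau-q(1-\tau+\tau^2)=0,\\
Q_{0,1}&=1+\tau(\alpha+\tau)-q(1-\tau+\tau^2)=1-\alpha^2+\tau+\tau^2>0,\\
Q_{0,-2}&=\alpha+w+\tau w-q(1+\tau+\tau^2)=1+\tau+\tau w-q>0.
\end{aligned}$$

Since $\Gamma(-2)=-\Gamma(1)$ for $m=3$, in both cases $|\Gamma(j)|\le\Gamma(0)$ for all $j$. Thus every $Q_{ij}$ is nonnegative.

The $2m$ vectors $G_k$ are distinct. Lowering $q$ from $\bar q$ to $1/h$ therefore makes $Q_{ij}>0$ whenever $i\not\equiv j\pmod{2m}$. These finitely many strict inequalities persist for a small $\epsilon>0$ and all small $\mu>0$.

**Starting from rest.** Run SPI on $y^2/4$, from rest at $y_{-1}=1$. Then $y_0=1/2$ and $y_1=(1-2\alpha)/4\in[-1/4,0)$. A reset occurs at $y_1$, and the pattern repeats at a smaller scale. Hence $|y_k|\le1/2$ for all $k\ge0$.

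Redefine the triple with index $-1$ as $(X_0+V_0,V_0,0)$. For every $k\ge-1$, append the coordinate $Zy_k$ to the point, append $Zy_k/2$ to the gradient, and add $Z^2y_k^2/4$ to the value. This adds to $Q_{ij}$ the quantity

$$\frac{(1/2-\mu)(L-1/2)}{2(L-\mu)}\,Z^2(y_i-y_j)^2,$$

whose coefficient is positive because $L>3/4$ and $\mu$ is small. The original $Q_{ij}$ take finitely many values, and $|y_{-1}-y_k|\ge1/2$ for $k\ge0$. So all the inequalities hold for large $Z$.

On an interpolating function, SPI started from rest at the point with index $-1$ visits the listed points in order. Its first $m$ coordinates cycle forever. ∎

### A.2 Slow quadratics: proof of Theorem 3

Let $\eta>0$ be a small absolute constant, to be fixed in Case 2. Put $\varepsilon=\eta\sqrt h/2$ and $\kappa_0=64/\eta^4$.

**Case 1: $1-\alpha+\sigma^2>\eta\varepsilon$.** Take $f=\mu\theta^2/2$ and $g_k=\zeta_k\mu\theta_k$. The $\zeta_k$ are independent, equal to $1+\sigma^2$ with probability $1/(1+\sigma^2)$ and to $0$ otherwise. Then (2) holds.

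Put $\beta=\alpha/(1+\sigma^2)$, $e_k=\mathbb E|\theta_k|$ and $n_k=\mathbb E|v_k|$. A zero gradient causes a reset, so

$$n_{k+1}\le\beta n_k+r\mu e_k,\qquad e_{k+1}\ge e_k-n_{k+1}.$$

We have $1-\beta\ge(1-\alpha+\sigma^2)/2\ge\eta^2\sqrt h/4$. Therefore $b=2r\mu/(1-\beta)$ satisfies $b\le(1-\beta)/2$ and $b\lesssim1/T$.

Initially $n_1\le be_0$. If $n_{k+1}\le be_k$, then $e_{k+1}\ge(1-b)e_k$ and

$$n_{k+2}\le\Big(\frac\beta{1-b}+\frac{1-\beta}2\Big)be_{k+1}\le be_{k+1},$$

where we used $\beta\le(1+\beta)^2/4$. Hence $e_n\ge(1-b)^ne_0$, and Jensen's inequality finishes this case.

**Case 2: $1-\alpha+\sigma^2\le\eta\varepsilon$.** Let $\lambda=\varepsilon^2/r=\eta^2L/4$, so that $\mu/\lambda\le\eta$. Use exact gradients of

$$f(\theta)=\frac\mu4(\theta^{(1)}+\theta^{(2)})^2+\frac\lambda4(\theta^{(1)}-\theta^{(2)})^2.$$

Put $p=\mu(\theta^{(1)}+\theta^{(2)})/2$, $y=\lambda(\theta^{(1)}-\theta^{(2)})/2$ and $u=\varepsilon v/r$. Then $g=(p+y,\,p-y)$ and $f=p^2/\mu+y^2/\lambda$. The iteration becomes

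$$\begin{aligned}
u_{k+1}&=\alpha\Lambda_ku_k+\varepsilon g_k,\\
y_{k+1}&=y_k+\tfrac\varepsilon2\big(u_{k+1}^{(2)}-u_{k+1}^{(1)}\big),\\
p_{k+1}&=p_k-\tfrac{\varepsilon\mu}{2\lambda}\big(u_{k+1}^{(1)}+u_{k+1}^{(2)}\big).
\end{aligned}$$

Without resets this is a linear recursion with matrix $I+\varepsilon\mathcal M+O(\eta\varepsilon)$, where $\mathcal M$ is the matrix of the system

$$\dot u=(p+y,\,p-y),\qquad \dot y=\tfrac12(u^{(2)}-u^{(1)}),\qquad \dot p=0.\tag{6}$$

By the discrete Gronwall inequality, for bounded initial data the reset-free recursion stays within $O(\eta)$ of (6) at the times $t=k\varepsilon\le3$. The constants in $O(\cdot)$ in this case do not depend on $\eta$.

Call $k$ a *turning index* if $p_k>0$ and, after dividing the state by $p_k$ and possibly exchanging the two coordinates,

$$0<g_k^{(1)}\le2\varepsilon,\qquad u_k^{(1)}\le0,\qquad \omega:=u_k^{(2)}\in[1,3].$$

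We claim that, for small $\eta$, every turning index is followed by another.

At a turning index the first momentum is reset, so we compare with (6) started at $p=1$, $y=-1$, $u=(0,\omega)$. Its solution has $y(t)=-\cos t+\frac\omega2\sin t$. This first reaches $1$ at

$$t_\omega=2\arctan(2/\omega)\in[1.17,\,2.22].$$

On $[0,t_\omega]$ we have $\dot y\ge1/2$, because $y^2+\dot y^2=1+\omega^2/4$. Also $u^{(1)}(t_\omega)=t_\omega$, because $y$ is odd about $t_\omega/2$.

In the recursion, $g^{(1)}$ and $-g^{(2)}$ thus increase by $\varepsilon(\dot y+O(\eta))>0$ at each step. No further reset occurs before the first index with $g^{(2)}\le0$. That index comes at time $t_\omega+O(\eta)$, and there $g^{(2)}=O(\varepsilon)$ and $u^{(1)}=t_\omega+O(\eta)$.

While $g^{(2)}\le0$, the new $u^{(2)}$ is nonpositive by (3), and the first coordinate is not reset. Over any bounded number of such steps, $u^{(2)}=O(\varepsilon^2)$ and $u^{(1)}=t_\omega+O(\eta)$. So each step raises $g^{(2)}$ by an amount between $\varepsilon/2$ and $3\varepsilon/2$. After $O(1)$ steps $g^{(2)}$ becomes positive. This is a turning index with the coordinates exchanged, which proves the claim.

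The passage takes at least $1/\varepsilon$ steps, and throughout it $p$ stays within a factor $1\pm O(\mu/\lambda)$ of its starting value.

Now start from rest with $p=1$ and $y=-\sqrt2$. In (6), $y=-\sqrt2\cos t$ crosses $-1$ at $t=\pi/4$, with $\dot y=1$ and $u^{(2)}=1+\pi/4$. By the same comparison, the first index with $g^{(1)}>0$ is a turning index.

Fixing $\eta$ small enough, we get $p_n\ge\exp\big(-C(n\varepsilon+2)\mu/\lambda\big)$ for all $n$. In the present case $\varepsilon\mu/\lambda=r\mu/\varepsilon\lesssim1/T$. Since $f(\theta_n)\ge p_n^2/\mu$ and $f(\theta_0)\le3/\mu$, the theorem follows. ∎

### A.3 Skewed noise: proof of Theorem 4(b)

Take $f=\mu\theta^2/2$, $\theta_0=1$ and $g_k=\zeta_k\theta_k$. The $\zeta_k$ are independent, equal to $L$ with probability $1/4$ and to $-(L-4\mu)/3$ otherwise. Thus $\mathbb E\zeta_k=\mu$ and $|\zeta_k|\le L$.

While the iterates are positive, $\omega_k=v_{k+1}/\theta_k$ satisfies

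$$\theta_{k+1}=(1-\omega_k)\theta_k,\qquad \omega_k=r\zeta_k+\alpha\mathbb 1\{\zeta_k\zeta_{k-1}>0\}\frac{\omega_{k-1}}{1-\omega_{k-1}}.$$

Let $b=2h/(1-\alpha)$, so that $b\le(1-\alpha)/2$. The induction in Case 1 of A.2 gives $|\omega_k|\le b$. In particular, the iterates stay positive.

Let $\tilde\omega_k$ solve the same recursion with the denominator removed. Then $|\omega_k-\tilde\omega_k|\le2\alpha b^2/(1-\alpha)$, and so

$$\log(1-\omega_k)\ge-\omega_k-b^2\ge-\tilde\omega_k-\frac{8h^2}{(1-\alpha)^3}.$$

Up to a geometrically vanishing error, $\tilde\omega_k$ equals the stationary sequence

$$r\sum_{j\ge0}\alpha^j\zeta_{k-j}\,\mathbb 1\{\zeta_{k-j},\dots,\zeta_k\text{ have the same sign}\}.$$

By the ergodic theorem, the averages of $-\tilde\omega_k$ converge almost surely to

$$h\Big(\frac{1-4/\kappa}{4-3\alpha}-\frac1{4-\alpha}\Big)\ge\frac h8\Big(\alpha-\frac8\kappa\Big)>\frac{8h^2}{(1-\alpha)^3}.$$

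Hence $\theta_n$ grows exponentially. ∎

## B. Convergence Proofs

### B.1 The inequality for one run

Put $q_0=1/H_0(\alpha)\in[0.5,1.35]$. For $t_1,\dots,t_m\ge0$, let $s_0=0$ and $s_j=\alpha s_{j-1}+t_j$. Along a run, $t_j$ and $s_j$ are the magnitudes of the scaled gradient and of the momentum. The number $b$ below is the first magnitude of the next run.

**Lemma 6.** For $q=q_0$ there is $w>0$, depending only on $\alpha$, such that for all $m\ge1$ and all $t_1,\dots,t_m,b\ge0$,

$$\Phi:=\sum_{j=2}^m\Big[t_js_{j-1}+\frac q2(t_j-t_{j-1})^2\Big]-bs_m+\frac q2(t_m+b)^2+\frac{q-w}2(t_1^2-b^2)\ge0.$$

*Proof.* For fixed $w$, $\Phi$ is nondecreasing in $q$. So for each $m$ we may prove the claim with any $q\le q_0$. Define

$$z_j=s_j-qt_j,\qquad J_m=w(2q-w)t_1^2+2w\sum_{j=2}^m(qt_j^2+t_jz_{j-1}).$$

Expanding gives $\Phi=J_m/(2w)-bz_m+wb^2/2$. It therefore suffices to show

$$J_m\ge(z_m)_+^2.\tag{7}$$

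Put $\Delta_j=J_j-\alpha^2s_j^2$ and $B=2wq-\alpha^2$. With $u=t_{j+1}$,

$$\Delta_{j+1}=\Delta_j+\alpha^2(1-\alpha^2)s_j^2+Bu^2-2u(\alpha^3s_j-wz_j).\tag{8}$$

In particular,

$$\Delta_2=\big(w(2q-w)-\alpha^4\big)t_1^2-2\big(\alpha^3+w(q-1)\big)t_1t_2+Bt_2^2.\tag{9}$$

Since $z_m=\alpha s_{m-1}+(1-q)t_m$, there are two ways to obtain (7) when $m\ge2$.

**(i)** Suppose $1/2\le q\le1$ and $w\ge\max\{\alpha,1/2\}$. Then $\Delta_{m-1}\ge0$ suffices. Indeed, $z_j\ge(1-q)s_j$, and

$$J_m-z_m^2=\Delta_{m-1}+\big(2wq-(1-q)^2\big)t_m^2+2t_m\big(wz_{m-1}-\alpha(1-q)s_{m-1}\big).$$

**(ii)** Suppose $q\ge1$. Then $(z_m)_+\le\alpha s_{m-1}$, so it suffices that

$$J_m-\alpha^2s_{m-1}^2=\Delta_{m-1}+2wqt_m^2+2wt_mz_{m-1}\ge0.$$

**Case A: $\alpha\le0.8$.** Take $q=w=\max\{\alpha,1/2\}$. Then $J_1=q^2t_1^2\ge z_1^2$, $\Delta_1\ge0$, $B>0$, and

$$\alpha^3s_j-wz_j\le\big(\alpha^3-q(1-q)\big)s_j.$$

The coefficient on the right is negative for $\alpha\le0.6$. For $\alpha\in[0.6,0.8]$ it equals $\alpha(\alpha^2+\alpha-1)\le0.44\alpha$, while $B=\alpha^2$ and $\alpha^2(1-\alpha^2)\ge0.2304>0.44^2$. In both ranges (8) gives $\Delta_{j+1}\ge\Delta_j$, and (i) applies.

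**Case B: $0.8<\alpha\le0.99$.** Take $q=q_3$ and $w=\alpha(\alpha+\tau)>\alpha$. The identities (5) give

$$B=2\alpha^2q+\alpha(q-1),\qquad \alpha^3+w(q-1)=B\tau,\qquad w(2q-w)=\alpha^4+B\tau^2.$$

Hence $\Delta_2=B(t_2-\tau t_1)^2$ by (9). Also, since $wt_j=\alpha^2(t_j-\tau s_{j-1})+\alpha\tau s_j$,

$$\alpha^3s_j-wz_j=\alpha^2q(t_j-\tau s_{j-1})+\alpha\chi s_j,\qquad \chi=(q-1)\tau-\alpha(1-\alpha).\tag{10}$$

Let $Y_j=(t_j-\tau s_{j-1})_+$. For a suitable $M\in[0,B]$, we prove by induction that

$$\Delta_j\ge MY_j^2\qquad(j\ge2).\tag{11}$$

The base case is the formula for $\Delta_2$.

*Subcase $q\le1$.* Here $\chi\le0$. The function $\frac98\alpha^2+\alpha-\alpha^3$ is concave on $[0.8,1]$ and exceeds $1$ at both ends. With (5), this gives $1-q\le\alpha(1-\alpha^2)$. Take

$$M=B-\alpha^2q\ge\alpha^2q-\alpha^2(1-\alpha^2)>0.$$

Since $Y_j\le s_j$, equations (8) and (10) give

$$\Delta_{j+1}\ge\alpha^2q(Y_j-u)^2+Mu^2\ge MY_{j+1}^2.$$

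So (11) holds, and (i) settles $m\ge3$.

For $m\le2$, keep $w$ and consider any $q\in[q_3,1]$ with $q\ge q':=(w^2+\alpha^2)/(2w)$. Then $\Delta_1\ge0$. This settles $m=2$ by (i), and $m=1$ because $\alpha\ge1-q$. It remains to find such a $q\le q_0$.

- If $\alpha<0.86$, then $\tau\le\alpha/2$, so $1\le w/\alpha\le1.29$ and $q'\le1.04\alpha<1$. Take $q=\max\{q_3,q'\}\le q_0$.
- If $\alpha\ge0.86$, then (5) gives successively $q_3>0.83$, $\tau>0.41$ and $q_3>0.88$. Hence $B\ge1.62\alpha^2$ and $B\tau^2>0.27\alpha^2>\alpha^2(1-\alpha^2)$. This says that $w(2q_3-w)>\alpha^2$, so $q=q_3$ works.

*Subcase $q>1$.* Take $M=\alpha^2q$. By (8) and (10), $\Delta_{j+1}\ge M(Y_j-u)^2+\varphi(u)$, where

$$\varphi(u)=\alpha^2(1-\alpha^2)s_j^2-2\alpha\chi s_ju+(B-M)u^2.$$

For $1<q\le4/3$,

$$B-M\ge\alpha^2(2q-1)\ge15\alpha^2(q-1)^2\ge60\alpha^2\chi_+^2.$$

Since $60\alpha^2(1-\alpha^2)\ge1$ on $[0.8,0.99]$, it follows that $\varphi(u)\ge0$ for $u\ge0$.

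Next, $(B-M)\tau\ge\alpha(q-1)\tau\ge\alpha\chi$, so $\varphi'(\tau s_j)\ge0$. Expanding $\varphi$ about $\tau s_j$ and using $B-M\ge M$ gives $\varphi(u)\ge M(u-\tau s_j)_+^2$. This proves (11).

Since $\chi\le1/6$, equation (10) gives $wz_j\ge-MY_j$. As $2wq\ge M$, the expression in (ii) is at least $M(Y_{m-1}-t_m)^2$ for $m\ge3$. For $m=2$, we have $B\ge2\alpha^2$ and $\alpha+\tau\ge3\alpha/2>1.3$, so

$$J_2\ge\alpha^2\big(s_2^2+2(t_2-\tau t_1)^2\big)\ge\tfrac23\alpha^2(\alpha+\tau)^2t_1^2\ge\alpha^2t_1^2.$$

For $m=1$, we have $z_1\le0\le J_1$.

**Case C: $0.99<\alpha\le1$.** Take $q=1.35$ and $w=1.6$, and now let $Y_j=(t_j-0.38s_{j-1})_+$. Then $B\ge3.32$ and

$$\alpha^3s_j-wz_j\le1.56t_j-0.6\alpha s_{j-1}\le1.56Y_j.$$

Each quadratic inequality below is checked by its discriminant. By (9),

$$\Delta_2\ge0.76t_1^2-3.12t_1t_2+3.32t_2^2\ge1.2(t_2-0.38t_1)^2.$$

If $\Delta_j\ge1.2Y_j^2$, then (8) gives

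$$\Delta_{j+1}\ge1.2Y_j^2-3.12Y_ju+3.32u^2\ge1.2u^2\ge1.2Y_{j+1}^2.$$

For $m\ge3$, the expression in (ii) is therefore at least $1.2Y_{m-1}^2-3.12Y_{m-1}t_m+4.32t_m^2\ge0$. Finally, $J_2=1.76t_1^2-1.12t_1t_2+4.32t_2^2\ge t_1^2$, and $z_1\le0\le J_1$. ∎

**Lemma 7.** Let $a_0,\dots,a_n$ be any real numbers. Set $v_0=0$ and $v_{k+1}=\alpha\mathbb 1\{a_kv_k>0\}v_k+a_k$. Then

$$\sum_{k=1}^n\Big[a_kv_k+\frac{q_0}2(a_k-a_{k-1})^2\Big]\ge-\frac{q_0}2a_n^2-a_0^2.$$

*Proof.* Append $a_{n+1}=0$, which adds $q_0a_n^2/2$ to the sum. Split $0,\dots,n$ into runs. Apply Lemma 6 to each run, with $t_j$ the magnitudes of its entries and $b$ the magnitude of the next entry. By (3), the terms of $\Phi$ other than the last add up to the extended sum. The last terms telescope to $(q_0-w)a_0^2/2\le a_0^2$. ∎

### B.2 Proof of Theorem 1

Note that $h\le2$, and take $c\le1$ so that $\sigma\le1$. Put $a_k=rg_k$, $\bar a_k=r\nabla f(\theta_k)$ and $\xi_k=a_k-\bar a_k$. Define the following quantities, all finite by induction:

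$$\begin{aligned}
F_k&=r\,\mathbb E[f(\theta_k)-f_*], & K_k&=\mathbb E\|v_k\|^2, & W_k&=F_k+K_{k+1},\\
P_k&=\mathbb E\langle a_k,\Lambda_kv_k\rangle, & N_k&=-\mathbb E\langle a_k,(I-\Lambda_k)v_k\rangle, & R_k&=\mathbb E\|(I-\Lambda_k)v_k\|^2,\\
A_k&=\mathbb E\|a_k\|^2, & D_k&=\mathbb E\|a_k-a_{k-1}\|^2, & \bar D_k&=\mathbb E\|\bar a_k-\bar a_{k-1}\|^2.
\end{aligned}$$

All are nonnegative. Strong convexity, smoothness, (2) and (3) give

$$2r\mu F_k\le\mathbb E\|\bar a_k\|^2\le2hF_k,\qquad \mathbb E\|\bar a_k\|^2\le A_k\le K_{k+1},\qquad \mathbb E\|\xi_k\|^2\le\sigma^2A_k.\tag{12}$$

Smooth convex functions satisfy

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.$$

Take $x=\theta_{k-1}$ and $y=\theta_k$. Since $v_k$ is determined by the past,

$$F_k-F_{k-1}+\frac{\bar D_k}{2h}\le N_k-P_k.\tag{13}$$

By (3), a coordinate that is reset satisfies $|a_k|\le|a_k-a_{k-1}|$. A coordinate that is not reset satisfies $a_k^2\le(a_k-a_{k-1})^2+2a_kv_k$. Thus

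$$A_k\le2P_k+D_k,\qquad N_k\le\sqrt{R_kD_k}.\tag{14}$$

Finally, $K_{k+1}=\alpha^2(K_k-R_k)+2\alpha P_k+A_k$, so

$$K_{k+1}-K_k+(1-\alpha^2)(K_k-R_k)+R_k\le4P_k+D_k.\tag{15}$$

Fix $0\le m<n$. The symbols $P,N,R,K,D,\bar D$ without an index denote sums over $m<k\le n$, and $A=\sum_{k=m}^nA_k$.

**Step 1: the sums are bounded.** Apply Lemma 7 in each coordinate to the sequence $v_{m+1},a_{m+1},\dots,a_n$. This sequence reproduces the momenta $v_{m+1},\dots,v_n$, so

$$N-P\le\frac{q_0}2\big(D+A_n+\mathbb E\|a_{m+1}-v_{m+1}\|^2\big)+K_{m+1}.$$

Since $\|\bar a_{m+1}\|\le\|\bar a_m\|+h\|v_{m+1}\|$, we have $A_{m+1}\lesssim K_{m+1}$. Also $A_n\le2hF_n+\sigma^2A$ and $q_0h\le1-\delta$. Summing (13) therefore gives

$$\delta F_n+\frac{\bar D}{2h}\le\frac{q_0}2D+CW_m+\sigma^2A.$$

For any $\nu>0$, Young's inequality and the orthogonality of the $\xi_k$ give

$$D\le(1+\nu)\bar D+2(1+1/\nu)\sigma^2A.\tag{16}$$

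Take $\nu=\delta/2$, so that $q_0(1+\nu)\le(1-\delta/2)/h$. With $U'=W_m/\delta+\sigma^2A/\delta^2$, we obtain $F_n+\bar D/h\lesssim U'$. Then (16) with $\nu=1$ gives $D\lesssim U'$.

By (13) and (14), $P\le F_m+N\le F_m+R/8+2D$. Inserting this into the sum of (15) gives

$$K_{n+1}+(1-\alpha^2)(K-R)+R/2\le K_{m+1}+4F_m+9D.$$

Hence $K_{n+1}$, $R$, $(1-\alpha)K$ and $P$ are all $\lesssim U'$. So is $A\le K_{m+1}+2P+D$.

If $\sigma\le c\delta$ with $c$ small, the term $\sigma^2A/\delta^2$ in the bound $A\lesssim U'$ can be absorbed. Thus $U'\lesssim U:=W_m/\delta$, and

$$W_n+P+R+A+\bar D/h+(1-\alpha)K\lesssim U.\tag{17}$$

This is uniform in $n$. From now on the unindexed sums run to infinity.

**Step 2: a sharper bound on the gradients.** Put $\gamma=1-\alpha+\sqrt h+\sigma^2$. We show that $A\lesssim\gamma U$.

Cocoercivity gives $\bar D_k/h\le\mathbb E\langle\bar a_{k-1}-\bar a_k,v_k\rangle$. Sum this by parts. The two boundary terms have the form $\pm\mathbb E\langle\bar a_k,v_{k+1}\rangle$, and they are $\lesssim\sqrt h\,U$ by (12) and (17). Since $\mathbb E\langle\xi_k,v_k\rangle=0$, the interior terms are

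$$\begin{aligned}
\mathbb E\langle\bar a_k,v_{k+1}-v_k\rangle&=\mathbb E\|\bar a_k\|^2-(1-\alpha)P_k+N_k+\alpha\,\mathbb E\langle\xi_k,(I-\Lambda_k)v_k\rangle\\
&\le A_k+\sqrt{R_kD_k}+\sigma\sqrt{A_kR_k}.
\end{aligned}$$

We have $R\lesssim U$, and $D\lesssim hU+\sigma^2A$ by (16). The Cauchy–Schwarz inequality now yields

$$\bar D/h\lesssim A+\sqrt h\,U+\sigma\sqrt{AU}\lesssim A+\gamma U.\tag{18}$$

Let $\ell\ge1$ be an integer with $\ell(1-\alpha)\le1/2$, so that $\alpha^\ell\ge1/2$. Work in one coordinate and put $\Omega=\max_{1\le j\le\ell}|a_{k+j}-a_k|$.

If $\Omega<|a_k|/2$, then $a_k,\dots,a_{k+\ell}$ have one sign and magnitudes at least $|a_k|/2$. There is then no reset at the times $k+1,\dots,k+\ell$, so $a_{k+\ell}v_{k+\ell}\ge\ell a_k^2/8$. Otherwise $a_k^2\le4\Omega^2$. In both cases,

$$a_k^2\le\frac8\ell(a_{k+\ell}v_{k+\ell})_++4\Omega^2.$$

Moreover,

$$\Omega^2\le2\ell\sum_{j=1}^\ell(\bar a_{k+j}-\bar a_{k+j-1})^2+4\sum_{j=0}^\ell\xi_{k+j}^2.$$

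Sum over the coordinates and over $k\ge m$, take expectations, and use (17) and (18):

$$A\lesssim\frac P\ell+\ell^2\bar D+\ell\sigma^2A\lesssim\frac U\ell+\ell^2h(A+\gamma U)+\ell\sigma^2A.$$

Let $c_1\le1/2$ be a small absolute constant. If $\gamma\le c_1$, take $\ell=\lfloor c_1/\gamma\rfloor$. Then $\ell^2h\le c_1^2$ and $\ell\sigma^2\le c_1$, so the terms containing $A$ are absorbed and $A\lesssim\gamma U$. If $\gamma>c_1$, the same bound follows from (17). By (12),

$$\sum_{k\ge m}F_k\le\frac A{2r\mu}\lesssim TU.\tag{19}$$

**Step 3: the momentum.** Now let $\ell=\lceil(r\mu)^{-1/2}\rceil$. Since $T\ge(r\mu)^{-1/2}\ge1/\sqrt2$, we have $\ell\lesssim T$. If $\ell(1-\alpha)>1/2$, then (17) gives $K\lesssim TU$.

Otherwise $\alpha^\ell\ge1/2$. Fix $k>m$ and a coordinate. If this coordinate is reset at some time in $[k,k+\ell-1]$, then $|v_j|\ge|v_k|/2$ at the first such time $j$. If it is not, it moves by at least $\ell|v_k|/2$ between times $k$ and $k+\ell$. Using $\mathbb E\|\theta_k-\theta_*\|^2\le2F_k/(r\mu)$, we get

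$$K_k\le4\sum_{j=k}^{k+\ell-1}R_j+\frac4{\ell^2}\,\mathbb E\|\theta_{k+\ell}-\theta_k\|^2\le4\sum_{j=k}^{k+\ell-1}R_j+16(F_k+F_{k+\ell}).$$

Summing over $k$ and using (17) and (19) again gives $K\lesssim TU$.

**Step 4: exponential decay.** Let $S_m=\sum_{k\ge m}W_k$. By Steps 2 and 3, there is a positive integer $n_0\lesssim T/\delta$ such that $S_m\le n_0W_m$ for all $m$. Hence

$$S_{m+1}=S_m-W_m\le(1-1/n_0)S_m.$$

For $n\ge n_0$, average the bound $W_n\lesssim W_m/\delta$ from (17) over $n-n_0\le m<n$. This gives

$$W_n\lesssim\frac{S_{n-n_0}}{\delta n_0}\le\frac{e^{1-n/n_0}}\delta\,W_0.$$

For $n<n_0$ the same bound follows directly from (17). Finally, $F_n\le W_n$ and $W_0=F_0+A_0\le9F_0$. ∎

### B.3 Proof of Corollary 5

The coordinates evolve independently, so assume $d=1$ and $\theta_*=0$. Step 1 applies with $\delta=0.3$. Let $\ell=\lceil(r\mu)^{-1/2}\rceil\lesssim\sqrt\kappa$.

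Suppose $\theta_k>0$, the negative case being symmetric. As long as the iterates remain positive, $\omega_i=v_{i+1}/\theta_i$ satisfies $\omega_k\ge r\mu$ and, for $i>k$,

$$\omega_i\ge r\mu+\frac{\omega_{i-1}}{1-\omega_{i-1}}.$$

Thus $\omega_{k+\ell-1}\ge\ell r\mu\ge1/\ell$, and the positive number $1/\omega_i$ drops by at least $1$ at each step. So the first $j>k$ with $\theta_j\le0$ satisfies $j\le k+2\ell$.

Since $f'$ is increasing, $F_k\le\sum_{i=k}^{j-1}a_iv_{i+1}$. Here $a_iv_{i+1}=P_i+A_i\ge0$ and $a_mv_{m+1}\le K_{m+1}$. Hence (17) gives $\sum_{k\ge m}F_k\lesssim\ell U$. This is (19) with $\ell$ in place of $T$, and Steps 3 and 4 apply with the same replacement. ∎

### B.4 Proof of Theorem 4(a)

Let $e_k=(\mathbb E\|\theta_k-\theta_*\|^2)^{1/2}$ and $n_k=(\mathbb E\|v_k\|^2)^{1/2}$. Strong convexity and the moment bound give

$$\mathbb E\|\theta_k-\theta_*-rg_k\|^2\le\rho^2e_k^2,\qquad \rho=\sqrt{1-2h/\kappa+h^2}\le1-h\Big(\frac1\kappa-\frac h2\Big).$$

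By Minkowski's inequality,

$$e_{k+1}\le\rho e_k+\alpha n_k,\qquad n_{k+1}\le he_k+\alpha n_k.$$

The hypothesis gives $\rho<1$ and $(1-\rho)(1-\alpha)>\alpha h$. The nonnegative matrix of this recursion therefore has spectral radius less than one. ∎
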